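# Between Laplace and Gaussian: The Cost of Using One Scalar Noise Distribution at Every Rényi Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The best additive noise for differential privacy (DP) depends on the task. Recent work therefore tunes the shape of the noise, for example the exponent $\beta$ of the Generalized Gaussian (GG) distribution. We determine how much such tuning can gain over the best fixed shape, when noise is independent across coordinates and its cost is its variance.

We construct one distribution $H$, with variance $R\in(1.210,1.214)$, that competes with all others. For any scalar noise of variance $\sigma^2$ and any shift of size at most $\Delta$, the noise $\sqrt{\sigma^2+3\Delta^2/4}\,H$ is at least as private at every Rényi order $\alpha\in[1,\infty]$. Conversely, matching only Laplace noise at order $\infty$ and Gaussian noise at order $1$ already requires variance $R\sigma^2-3\Delta^2/4$. The factor $R$ is thus optimal as $\Delta/\sigma\to0$.

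The upper bound extends to DP-SGD under integer-order Rényi accounting, for every dimension, sampling rate, $\ell_p$ clipping norm and $\beta$. For non-adaptive queries without subsampling, the same factor is optimal against symmetric noise under exact $(\epsilon,\delta)$ accounting, in the limit of small $\delta$ and small $\Delta/\sigma$.

## 1 Introduction

Private machine learning protects its training data by randomizing the quantities computed from it, and DP [8] measures the resulting protection. DP-SGD [1] perturbs sums of clipped gradients, while PATE [20] perturbs the vote counts of an ensemble. In both, the designer chooses a distribution on the real line and adds an independent sample to each coordinate.

Rinberg, Shumailov, Singhal, Cummings and Papernot [22] asked whether it pays to look past the two usual choices. They studied the GG densities proportional to $e^{-|x/b|^\beta}$, which include Laplace ($\beta=1$) and Gaussian ($\beta=2$) noise. In their experiments, tuning $\beta$ gave little or no improvement over the Gaussian. The experiments cover particular datasets and budgets, and for DP-SGD they stop at $\beta=2$. They leave open how much could be gained on other tasks, with other exponents, or outside the GG family.

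This paper studies the worst-case form of that question. One designer must fix a noise shape in advance. A competitor sees the task and then picks any independent noise. How much more variance does the first designer need?

If the fixed shape is Gaussian, the loss is unbounded, since Gaussian noise never gives pure DP. We show that under Rényi accounting, when the noise is large relative to the sensitivity of each coordinate, the best fixed shape loses a factor
$$R=1.21\ldots$$
in variance, or about 10% in standard deviation. Two competitors determine this number. The cheapest noise that keeps up with both Laplace and Gaussian noise automatically keeps up with every other noise.

### 1.1 Related Work

Liu [16] introduced a GG mechanism, and Rinberg et al. [22] evaluated it in private learning. Zhang, Ould Haye and Zhao [24] gave an algorithm that selects the exponent for a given task, and report variance savings of roughly 5–20% in many cases.

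Outside this family, optimal noise has been studied one regime at a time. The Staircase mechanism [9] treats pure DP, and the Cactus mechanism [2] treats the limit of many compositions. Wei, Bienstock and Polychroniadou [23] proved that Gaussian noise is asymptotically optimal for $\ell_2$ sensitivity in high dimension when $\delta$ is below a threshold. The closest work to ours is by Gilani et al. [10], who numerically minimize the Rényi divergence of a given order at a given variance. Their solution changes with the order. Theorem 2 compares one distribution with all of these solutions at once.

Gowtham et al. [13] proposed adding noise from Huber's distribution [14], which has a Gaussian center and Laplace tails, and proved that it gives pure DP. Our optimal noise resembles theirs, and our upper bounds hold for a particular Huber distribution with $1.214$ in place of $R$. To our knowledge, the comparison with all noises at all orders and the matching lower bound are new.

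The universal optimality results of Ghosh, Roughgarden and Sundararajan [11] and of Awan and Ramasethu [4] fix the privacy guarantee and vary the loss function. We fix the loss and vary the guarantee.

### 1.2 Our Contributions

1. **One noise for all Rényi orders.** In Section 3 we construct $H$. A copy with variance $R(\sigma^2+\frac34\Delta^2)$ is at least as private as any scalar noise of variance $\sigma^2$, for all orders in $[1,\infty]$ and all shifts up to $\Delta$ (Theorem 2). The competitor need not be symmetric or have a density.

2. **A matching lower bound.** Any noise with this property has variance at least $R\sigma^2-\frac34\Delta^2$, even if the only competitors are Laplace and Gaussian (Theorem 3).

3. **PATE and DP-SGD.** In Section 4 we apply the upper bound to noisy vote histograms and, at integer orders, to Poisson-subsampled DP-SGD (Theorem 4). This includes all exponents $\beta>2$.

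4. **Exact accounting.** In Section 5 we show that $R$ is also the optimal factor under $(\epsilon,\delta)$-DP for non-adaptive queries and symmetric independent noise, as $\delta$ and $\Delta/\sigma$ tend to zero (Theorems 5 and 6). The upper bound is uniform over dimensions, queries and competitors.

These results limit what any search over independent noise distributions can achieve in the settings above. They also supply a default noise that requires no search.

## 2 Preliminaries

### 2.1 Differential Privacy

Datasets are *neighbors* if one is obtained from the other by adding a record.

**Definition 1 ([8]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta$ for all neighbors $D,D'$ and all events $A$.

A query $f$ with values in $\mathbb R^d$ has *coordinate sensitivities* $\Delta_i$ if $|f_i(D)-f_i(D')|\le\Delta_i$ for all neighbors. A *noise* is a real random variable with finite variance.

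### 2.2 Rényi Differential Privacy

For $1<\alpha<\infty$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P(dP/dQ)^{\alpha-1}$. Order $1$ is the Kullback–Leibler divergence, and order $\infty$ is the essential supremum of $\log(dP/dQ)$.

**Definition 2 ([18]).** A mechanism is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all neighbors $D,D'$.

RDP parameters add under adaptive composition. For a noise $Z$ and a shift $a$, write
$$D_\alpha(Z;a)=\max\{D_\alpha(Z+a\,\|\,Z),\ D_\alpha(Z\,\|\,Z+a)\}.$$

### 2.3 Privacy Loss Random Variables

The privacy loss random variable (PRV) of a pair $(P,Q)$ is $L=\log(dP/dQ)$, sampled under $P$. The smallest valid $\delta$ for the pair is $\mathbb E(1-e^{\epsilon-L})_+$, and the PRV of a product of pairs is the sum of independent PRVs [12].

## 3 The Fixed-Shape Mechanism and Privacy Guarantees

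We define the noise in Section 3.1 and compare it with all other noises in Section 3.2.

### 3.1 The Fixed-Shape Mechanism

The *score* of a positive density $p$ is $\psi=-p'/p$, and its *Fisher information* is $\int\psi^2p$. At unit variance, Laplace noise has $|\psi|=\sqrt2$ and Gaussian noise has Fisher information $1$. We ask for both properties together.

**Definition 3.** Let $R$ be the infimum of the variances of positive, symmetric, log-concave densities with $|\psi|\le\sqrt2$ and Fisher information at most $1$.

For even $n\ge2$, put
$$m_n=\frac{3(n+2)}{8(n+1)}.$$

**Proposition 1.** *The infimum is attained by a noise $H$ with a continuously differentiable density, and $1.210<R<1.214$. The score of $H$ satisfies*
$$\mathbb E\,\psi(H)^n\le2^{n/2}m_n\qquad\text{for all even }n\ge2.\tag{1}$$
*Inequality (1) also holds for the Huber distribution with threshold $\kappa=1.175$, rescaled to variance $1.214$.*

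Before rescaling, the Huber density is proportional to $e^{-x^2/2}$ for $|x|\le\kappa$ and to $e^{\kappa^2/2-\kappa|x|}$ otherwise. Proposition 1 is proved in Appendix B. Our privacy guarantees use only symmetry, smoothness and (1), so this Huber noise can replace $H$ in each of them.

> **Algorithm 1: Fixed-Shape Mechanism**
>
> 1. **Input:** a query $f$ with coordinate sensitivities $\Delta_i$, reference variances $\sigma_i^2$, and a dataset $D$.
> 2. Set $s_i=\sqrt{\sigma_i^2+\frac34\Delta_i^2}$ for $i=1,\dots,d$.
> 3. Draw independent copies $H_1,\dots,H_d$ of $H$.
> 4. **Output:** $f(D)+(s_1H_1,\dots,s_dH_d)$.

### 3.2 Privacy Guarantees and Their Optimality

**Theorem 2.** *Let $Z$ be any noise with variance at most $\sigma^2$, and let $s^2=\sigma^2+\frac34\Delta^2$. For all $0<a\le\Delta$ and all $\alpha\in[1,\infty]$,*
$$D_\alpha(sH;a)\le D_\alpha(Z;a).$$

The proof views a shifted noise as randomized response with a random bias $B$. It suffices to compare the even moments of the two biases. We build a log-concave density whose absolute score is distributed as $2B/a$, and show that its variance exceeds that of $Z$ by at most $\frac34a^2$ (Lemma 8). We then bound all even moments of a score from below in terms of the variance (Lemma 9). These lower bounds meet the upper bounds in (1). The formal proof is in Appendix C.1.

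At variance $\sigma^2$, Laplace noise has $D_\infty=\sqrt2\Delta/\sigma$ and Gaussian noise has $D_1=\Delta^2/(2\sigma^2)$. These two values already force the constant $R$.

**Theorem 3.** *Let $\sigma,\Delta>0$. If a noise $W$ satisfies*
$$D_\infty(W;\Delta)\le\frac{\sqrt2\,\Delta}{\sigma}\qquad\text{and}\qquad D_1(W;\Delta)\le\frac{\Delta^2}{2\sigma^2},$$
*then $\operatorname{Var}W\ge R\sigma^2-\frac34\Delta^2$.*

This is also proved in Appendix C.1. The least variance needed to match a family of competitors at every order is therefore $R\sigma^2+O(\Delta^2)$. This holds for the family $\beta\in\{1,2\}$, for the whole GG family, and for all noises of variance $\sigma^2$.

No GG distribution attains this value. Those with $\beta>1$ have $D_\infty=\infty$ at every scale. Laplace noise needs variance $(2-o(1))\sigma^2$ to match the Gaussian at order $1$ as $\Delta/\sigma\to0$.

## 4 The Fixed-Shape Mechanism for PATE and DP-SGD

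Rényi divergences add over independent coordinates. By Theorem 2, Algorithm 1 therefore satisfies every RDP guarantee that independent symmetric noises of variances $\sigma_i^2$ give for the same query. The comparison holds for each pair of neighbors, so we never need to find a worst-case shift.

For PATE, take $f$ to be the vote histogram, with $\Delta_i=1$. Any RDP guarantee for the histogram with GG noise of variance $\sigma^2$ also holds for a copy of $H$ with variance $R(\sigma^2+\frac34)$. It passes to the reported label by post-processing.

For DP-SGD, a step includes each record independently with probability $q\in(0,1]$. It clips each gradient to the $\ell_p$ ball of radius $C$, sums the results, and adds independent noises $Z_1,\dots,Z_d$. Let $\epsilon_Z(\alpha)$ be the least RDP parameter of this step that is valid for all datasets and gradients.

**Theorem 4.** *Let $p\in[1,\infty]$, let each $Z_i$ have variance at most $\sigma^2$, and put $s^2=\sigma^2+\frac34C^2$. For every $d$, every $q$ and every integer $\alpha\ge2$, independent copies of $sH$ satisfy*
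$$\epsilon_{sH}(\alpha)\le\epsilon_Z(\alpha).$$

The proof is in Appendix C.2. An accountant that sums integer-order RDP parameters thus certifies at least as much privacy for $sH$, after any number of steps. For example, if the tuned noise has standard deviation $\sigma\ge3C$, the fixed shape needs less than 15% more standard deviation, whatever the value of $\beta$.

## 5 The Fixed-Shape Mechanism under Exact Accounting

Converting RDP to $(\epsilon,\delta)$-DP loses information, and [22] uses PRV accounting to avoid that loss. A competitor might exploit the difference. Bounded noise, for instance, has infinite Rényi divergences but can satisfy $(\epsilon,\delta)$-DP. For small $\delta$, this does not change the constant.

**Theorem 5.** *For all $\epsilon,\eta>0$ there is $\delta_0>0$, depending on nothing else, with the following property. Let $f$ be a query in any dimension, with coordinate sensitivities $\Delta_i$. Let $Z_i$ be independent symmetric noises with variances $\sigma_i^2$, and put $s_i^2=\sigma_i^2+\frac34\Delta_i^2$. If $0<\delta\le\delta_0$ and $f+(Z_i)_i$ is $(\epsilon,\delta)$-DP, then $f+\big((1+\eta)s_iH_i\big)_i$ is $(\epsilon,\delta)$-DP.*

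The proof merges the most revealing outputs of each coordinate into one event of fixed probability. This has little effect on our moment bounds, and it makes the Chernoff bound nearly tight for the competitor.

**Theorem 6.** *Fix $\epsilon,\Delta_1>0$, $\delta_1\in(0,1)$ and a noise $W$. Suppose that for every $0<\delta\le\delta_1$ and every query with coordinate sensitivities at most $\Delta_1$, i.i.d. noise $W$ gives $(\epsilon,\delta)$-DP whenever i.i.d. unit-variance Laplace noise or i.i.d. standard Gaussian noise does. Then $\operatorname{Var}W\ge R$.*

Both theorems are proved in Appendix C.3. The proof of Theorem 5 also applies to larger scales. Hence every $cH$ with $c>1$ meets the hypothesis of Theorem 6 for small enough $\delta_1$ and $\Delta_1$, and the bound $R$ is sharp.

## 6 Conclusion

We have measured the value of tuning the shape of independent noise. Under Rényi accounting with small relative sensitivity, tuning saves at most a factor $R=1.21\ldots$ in variance over one fixed shape, and no fixed shape has a smaller worst-case loss. This gives a worst-case counterpart to the empirical finding of [22], with $H$ in the role of the Gaussian.

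Our results concern variance, which is only a proxy for test accuracy, and they do not cover correlated noise. The value of $\delta_0$ produced by our proof is far below those used in practice. Finding the best constant at moderate $\delta$, or under exact accounting of subsampled adaptive algorithms, remains open.

## Appendix A. Biases, Scores and Variance

### A.1 The Bias of a Shifted Noise

We use the standard description of a symmetric binary channel as a mixture of randomized responses [21]. For a noise $Z$ and $a>0$, let $P_\pm$ be the laws of $Z\pm a/2$. Put $\nu=(P_++P_-)/2$ and write $dP_\pm=(1\pm T)\,d\nu$. The *bias* is
$$B(Z,a)=|T(Y)|,\qquad Y\sim\nu.$$
Its mean is the total variation distance between $P_+$ and $P_-$, which is positive.

For a random $B\in[0,1]$, let $\mathrm{RR}(B)$ be the pair of distributions that reveal $B$ and a sign $\zeta$, with $\Pr[\zeta=1\mid B]=(1\pm B)/2$. Its PRV is $L=2\zeta\operatorname{artanh}B$, where $\zeta=1$ has conditional probability $(1+B)/2$. When $B=B(Z,a)$, this PRV is the equal mixture of the PRVs of $(P_+,P_-)$ and $(P_-,P_+)$. If $Z$ is symmetric, all three coincide.

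For $\lambda>0$,
$$\mathbb EL=\mathbb E[2B\operatorname{artanh}B],\qquad \mathbb Ee^{\lambda L}=\mathbb EF_\lambda(B),\tag{2}$$
where
$$F_\lambda(t)=\cosh(2\lambda\operatorname{artanh}t)+t\sinh(2\lambda\operatorname{artanh}t).$$
Both $2t\operatorname{artanh}t$ and $F_\lambda(t)$ are power series in $t^2$ with nonnegative coefficients, and both equal $\infty$ at $t=1$. The quantities in (2) are therefore nondecreasing in the even moments of $B$.

**Lemma 7.** *If $W$ has a positive $C^1$ density $p$ with score $\psi$, then $\mathbb EB(W,a)^n\le(a/2)^n\,\mathbb E\psi(W)^n$ for all even $n\ge2$.*

*Proof.* Since $y^{1/n-1}$ is convex, Jensen's inequality gives, for $u,v>0$,
$$|u-v|\left(\tfrac{u+v}2\right)^{1/n-1}\le n\,|u^{1/n}-v^{1/n}|.$$
Applying this to the densities $p_\pm$ of $P_\pm$ gives
$$\mathbb EB^n\le(n/2)^n\,\|p_+^{1/n}-p_-^{1/n}\|_n^n\le(na/2)^n\,\|(p^{1/n})'\|_n^n=(a/2)^n\,\mathbb E\psi(W)^n.\qquad\square$$

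### A.2 The Log-Concave Density with a Given Score

The next construction uses the description of log-concave laws by concave profiles [6]. A related construction in DP appears in [3].

Let $S\ge0$ be a bounded random variable with $\mathbb ES>0$. Write $S=t(U)$, where $t$ is nonincreasing and $U$ is uniform on $(0,1)$. Define
$$I(u)=\int_0^ut,\qquad x(u)=\int_u^1\frac{dv}{I(v)},\qquad X_S=x(U),\qquad V(S)=\mathbb EX_S^2.$$
The function $I$ is concave and nondecreasing, and $u\,\mathbb ES\le I(u)\le u\|S\|_\infty$. Hence $x$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$, and $X_S$ has an exponentially bounded tail.

If $u(\cdot)$ is the inverse of $x$, then $X_S$ has density $p(x)=I(u(x))$. Its score $\psi(x)=t(u(x))$ is nondecreasing. So $p$ is log-concave and $\psi(X_S)$ has the law of $S$. Integration by parts gives
$$\mathbb E\,g'(X_S)=\mathbb E[g(X_S)\psi(X_S)]\tag{3}$$
for locally Lipschitz $g$ with $g(0)=0$ and polynomially bounded derivative. Note that $V(cS)=V(S)/c^2$, and that the constant $S=1$ gives a standard exponential variable $X_1$.

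Finally, attaching a random sign to $\tau X_S/\sqrt2$ and applying Definition 3 shows that
$$S\le\tau\ \text{ and }\ \mathbb ES^2\le\tau^2/2\quad\Longrightarrow\quad V(S)\ge2R/\tau^2.\tag{4}$$

### A.3 From Finite Shifts to Scores

**Lemma 8.** *For every noise $Z$ and every $a>0$,*
$$V(B(Z,a))\le\frac{4\operatorname{Var}Z}{a^2}+3.$$

*Proof.* By scaling and translation, assume $a=2$ and $\mathbb EZ=0$. Then $Y\sim\nu$ has $\mathbb EY^2=\operatorname{Var}Z+1$. Let $I$ be the profile of $B=B(Z,2)$, extended by $I(v)=I(1)$ for $1\le v\le2$. Set
$$M_0(v)=v,\qquad M_{j+1}(v)=\int_0^vM_j/I.$$
By Fubini's theorem, $V(B)=2M_2(1)$. If $M_j$ is convex, then $M_j/I=(M_j(v)/v)\,(v/I(v))$ is nondecreasing. By induction, every $M_j$ is convex.

*Step 1: a recursion for the tails.* For real $y$, put $G(y)=\Pr[Z>y]+\Pr[Z<-y]$ and define
$$u(y)=\tfrac12\big(G(y-1)+G(y+1)\big)=\Pr[Y>y]+\Pr[Y<-y],$$
$$e(y)=\tfrac12\big(G(y-1)-G(y+1)\big)=\mathbb E\big[T(Y)(1_{Y>y}-1_{Y<-y})\big].$$
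If $y\ge0$, the two events are disjoint and have total probability $u(y)$, so $e(y)\le I(u(y))$. If $y<0$, then $u(y)\ge1$, so $e(y)\le\mathbb EB=I(u(y))$. Since $u(y)-u(y+2)=e(y)+e(y+2)$, the numbers $u_i=u(y+2i)$ satisfy
$$0\le u_i-u_{i+1}\le I(u_i)+I(u_{i+1}).\tag{5}$$

*Step 2: one interval.* We claim that
$$M_{j+1}(u_i)-M_{j+1}(u_{i+1})\le M_j(u_i)+M_j(u_{i+1}).\tag{6}$$
We may assume $u_{i+1}<u_i$. Let $\bar M$ and $\bar I$ be the chords of $M_j$ and $I$ over $[u_{i+1},u_i]$, so that $M_j/I\le\bar M/\bar I$ there.

A ratio of affine functions is monotone. This ratio agrees with $M_j/I$ at the endpoints, so it is nondecreasing. (It is constant if $u_{i+1}=0$.) Since $\bar I$ is also nondecreasing, Chebyshev's integral inequality bounds the average of $\bar M/\bar I$ by the ratio of the averages. The left side of (6) is thus at most
$$(u_i-u_{i+1})\,\frac{M_j(u_i)+M_j(u_{i+1})}{I(u_i)+I(u_{i+1})},$$
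and (5) proves the claim.

*Step 3: summation.* As $u_i\to0$, summing (6) gives $M_{j+1}(u_0)\le M_j(u_0)+2\sum_{i\ge1}M_j(u_i)$. Using this for $j=1$ and then for $j=0$ yields
$$M_2(u(y))\le u(y)+4\sum_{i\ge1}i\,u(y+2i).$$
We have $u(y)+u(-y)=2$ almost everywhere, so $\int_{-1}^1u=2$. By Jensen's inequality,
$$2M_2(1)\le\int_{-1}^1M_2(u(y))\,dy\le2+\sum_{i\ge1}4i\int_{2i-1}^{2i+1}\Pr[|Y|>y]\,dy=2+\mathbb E\chi(|Y|).$$
Here $\chi(y)=4iy-4i^2$ when $|y-2i|\le1$ and $i\ge0$. Since $\chi(y)\le y^2$, the right side is at most $\operatorname{Var}Z+3$. $\square$

### A.4 Lower Bounds on the Moments of a Score

The case $n=2$ below is the Cramér–Rao inequality. Its classical extensions [5, 17] pair the $n$th moment of the score with the moment of order $n/(n-1)$ of the variable. We need bounds in terms of the variance that match Laplace noise up to a constant factor for all $n$.

**Lemma 9.** *For $S$ as in Appendix A.2 and all even $n\ge2$,*
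$$\mathbb ES^n\ge m_n\,\big(2/V(S)\big)^{n/2}.$$

*Proof.* Scale so that $V(S)=2$, and let $X=X_S$ have density $p$. For $n=2$, identity (3) gives $1=\mathbb E[X\psi(X)]\le\sqrt{2\,\mathbb ES^2}$, and $m_2=\frac12$. Assume now that $n\ge4$.

*Step 1: comparison with the exponential.* For continuous concave $\phi$ of polynomial growth,
$$\mathbb E\phi(X^2)\ge\mathbb E\phi(X_1^2).\tag{7}$$
This follows from the crossing argument of [15]. The function $\log p(x)+x$ is concave, so $\{p\ge e^{-x}\}$ is an interval. The two densities have the same mass and second moment. Unless they are equal, this forces the interval to be $[x_1,x_2]$ with $x_1<x_2<\infty$.

Let $\ell$ be the affine function that agrees with $\phi$ at $x_1^2$ and $x_2^2$. Then $(\phi-\ell)(x^2)\,(p(x)-e^{-x})\ge0$ for all $x\ge0$. The term involving $\ell$ integrates to zero, which proves (7).

*Step 2: a test function.* Take $\theta=5$ if $n=4$, $\theta=3$ if $n=6$, and $\theta=2$ if $n\ge8$. Put
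$$r=\frac n{n-1},\qquad w(x)=\frac{x(x+\theta)}{2+\theta},\qquad v=m_nw,\qquad\Psi=nv'-(n-1)v^r.$$
Young's inequality gives $\psi^n\ge nv\psi-(n-1)v^r$. By (3), $\mathbb ES^n\ge\mathbb E\Psi(X)$.

We check that $\Psi$ is a concave function of $x^2$, that is, that $\Psi'(x)/x$ is nonincreasing. With $z=v^{1/(n-1)}$, differentiation gives
$$-\frac d{dx}\frac{\Psi'(x)}x=\frac{n\,m_n\,z}{(2+\theta)x^2}\left[\frac{(2x+\theta)^2}{(n-1)(x+\theta)}+\frac2z-\theta\right].$$
Since $(2x+\theta)^2\ge(x+\theta)(3x+\theta)$ and $1/z\ge1-\log z$, the bracket is at least
$$\frac{3x-2\log v(x)+\theta}{n-1}+2-\theta.$$
The function $3x-2\log v(x)$ is convex. At $x=1$ its value exceeds $4.8$, because $v(1)<0.4$, and its slope is $1-\frac2{1+\theta}\in[\frac13,\frac23]$. It therefore exceeds $4$ on $(0,\infty)$. The bracket is then at least $\frac{4+\theta}{n-1}+2-\theta$, which is nonnegative in all three cases.

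*Step 3: evaluation.* We have $\mathbb Ew(X_1)=\mathbb Ew'(X_1)=1$. By (7),
$$\mathbb ES^n\ge n\,m_n-(n-1)\,m_n^r\,\mathbb Ew(X_1)^r.$$
This is at least $m_n$ provided that $m_n\le Q_n:=\big(\mathbb Ew(X_1)^r\big)^{-(n-1)}$.

Let $A=r+1+\theta$. The measure $x^r(x+\theta)e^{-x}dx$ has mass $\Gamma(r+1)A$. After normalization, it gives $x+\theta$ the mean $A+(r+1)/A$. Jensen's inequality for the concave power $r-1$ yields
$$Q_n\ge\frac{(2+\theta)^n}{\big(\Gamma(r+1)A\big)^{n-1}\big(A+(r+1)/A\big)}.$$

| $n$ | $\theta$ | $\Gamma(r+1)$ at most | $Q_n$ at least | $m_n$ |
|---|---|---|---|---|
| 4 | 5 | 1.191 | 0.470 | $9/20=0.45$ |
| 6 | 3 | 1.102 | 0.449 | $3/7<0.429$ |
| 8 | 2 | 1.0691 | 0.420 | $5/12<0.417$ |

For $n\ge8$ the function $w$ is fixed, and $1/Q_n$ is its power mean of order $r-1$ under the probability measure $w(x)e^{-x}dx$. So $Q_n$ is nondecreasing in $n$, while $m_n$ decreases. This covers all remaining $n$. $\square$

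## Appendix B. Construction of the Noise $H$

This appendix proves Proposition 1. Define
$$\rho(y)=\max_{|z|\le1}(2yz-z^2),$$
which equals $y^2$ for $|y|\le1$ and $2|y|-1$ otherwise.

### B.1 A Differential Equation

For $k,c>0$, put $b=c(k^2+2k+2)-1$, and let $g$ solve
$$2g'=\rho(g)+b-cx^2,\qquad g(0)=0.\tag{8}$$
The solution exists on $[0,\infty)$ because $\rho$ is Lipschitz. On $[0,k]$ the right side is strictly increasing in $c$, so $g(k)$ is too.

On $[0,k]$, the function $x/k$ is a supersolution when $c=\frac1{k(k+1)}$ and a strict subsolution when $c=\frac1{k^2}$. Hence there is a unique
$$c=c(k)\in\left[\tfrac1{k(k+1)},\tfrac1{k^2}\right)$$
with $g(k)=1$, and it is continuous in $k$. We use this value from now on. Substitution in (8) shows that
$$g(x)=1+\tfrac c2(x^2+2x-k^2-2k)\qquad\text{for }x\ge k.$$

If $b\le2\sqrt c$, then $\sqrt c\,x$ would be a supersolution on $[0,k]$, giving $g(k)<1$. So $b>2\sqrt c$, and $g\ge\sqrt c\,x$ on $[0,k]$. It follows that $g'\ge b/2$ and $g''=gg'-cx\ge0$ there. Thus $g'$ is nondecreasing on $[0,k]$, and
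$$b/2\le g'\le\gamma:=g'(k)=c(k+1).\tag{9}$$

Let $\psi=\min(g,1)$, and let $X$ have density $p(x)\propto\exp(-\int_0^x\psi)$ on $[0,\infty)$. Put
$$\omega=\Pr[X\ge k]=p(k),\qquad J=\mathbb E\psi(X)^2.$$
Integration by parts gives $J=\int_0^kg'p$. By (9),
$$\tfrac b2(1-\omega)\le J\le\gamma.\tag{10}$$
As $k\to\infty$, we have $J\le(k+1)/k^2\to0$. As $k\to0$, we have $J\ge\omega\to1$, because $1-\omega\le ke^k\omega$. By continuity, we can choose $k$ with $J=\frac12$.

Define $H$ to be $X/\sqrt2$ with an independent uniform sign. Its density is $C^1$ and satisfies the constraints of Definition 3.

### B.2 Optimality and Numerical Bounds

Let $W$ be any noise admissible in Definition 3. Then $\tilde X=\sqrt2|W|$ has score $\tilde\psi\in[0,1]$ with second moment at most $\frac12$. By the definition of $\rho$, integration by parts and (8),
$$\tfrac12\ge\mathbb E\tilde\psi(\tilde X)^2\ge\mathbb E\big[(2g\tilde\psi-\rho(g))(\tilde X)\big]=\mathbb E\big[(2g'-\rho(g))(\tilde X)\big]=b-2c\operatorname{Var}W.\tag{11}$$
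Equality holds throughout for $W=H$. So $H$ attains $R$.

Inequality (11) is valid for every $k$, whether or not $J=\frac12$. It gives
$$2R\ge k^2+2k+2-\frac3{2c(k)}.$$
Take $k=\frac43$, $c_0=0.3728$ and $b_0=\frac{58}9c_0-1<1.4026$. The polynomial $\bar g=0.7013x+0.02x^3+0.004x^5$ has $\bar g(\frac43)<0.9994$. On $[0,\frac43]$,
$$2\bar g'-\bar g^2-b_0+c_0x^2\ge x^4\big(0.011948-0.0060104x^2-0.00016x^4-0.000016x^6\big)\ge0.$$
So $\bar g$ is a supersolution of (8) for $c_0$, which implies $c(\frac43)>c_0$. Therefore $2R>2.4208$.

For the upper bound, take the Huber density with $\kappa=1.175$. Let $\varphi\approx0.20004$ be the standard normal density at $\kappa$, and let $N\approx0.38000$ be the standard normal mass of $[0,\kappa]$. The Fisher information and variance are
$$J_0=\frac N{N+\varphi/\kappa}\approx0.6906,\qquad V_0=\frac{N+2\varphi/\kappa+2\varphi/\kappa^3}{N+\varphi/\kappa}\approx1.7576.$$
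Since $\kappa^2/2<0.6904<J_0$, multiplying this variable by $\sqrt{J_0}$ makes it admissible. Hence $R\le J_0V_0<1.214$.

### B.3 Moments of the Score

Return to the value of $k$ with $J=\frac12$. We first show that $\omega\le\frac38$.

For $x\le k$, (9) gives
$$p(x)=\omega\exp\Big(\int_x^kg\Big)\ge\omega\Big(1+\frac{1-g(x)^2}{2\gamma}\Big).$$
Using $g'/\gamma\le1$ once more,
$$\frac12=\omega+\int_0^kg^2p\ \ge\ \omega\Big(1+\frac1{3\gamma}+\frac1{15\gamma^2}\Big).\tag{12}$$
From (10), the definitions, and the lower bound on $c$, we also have
$$\frac{k+2}{k(k+1)}\le b\le\frac1{1-\omega},\qquad\gamma=(1+b)\,\frac{k+1}{(k+1)^2+1}.$$
Since $\omega\le\frac12$, we get $b\le2$ and $\gamma\le\frac32$, so (12) gives $\omega<\frac25$. This improves the bounds to $b<\frac53$, then $k>0.9$, and then $\gamma<1.1$. Now (12) gives $\omega<0.369<\frac38$.

Next, let $S$ be any variable with $\mathbb ES^2\le\frac12$ whose law consists of an atom of mass $\omega\le\frac38$ at a point $z\le1$ and a nonincreasing density $h$ on $(0,z)$. Chebyshev's integral inequality with weight $y^2$ gives
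$$\int_0^zy^nh\le\frac{3z^{n-2}}{n+1}\int_0^zy^2h.$$
Therefore
$$\mathbb ES^n\le\omega z^n\,\frac{n-2}{n+1}+\frac{3z^{n-2}}{2(n+1)}\le m_n.$$
This applies to $S=\psi(X)$, whose density below $1$ is $p/g'$. It also applies to $1/\sqrt2$ times the absolute score of the admissible Huber noise, whose atom has mass $1-J_0<0.31$. Increasing the variance to $1.214$ only shrinks that score. This proves (1) in both cases. $\square$

## Appendix C. Omitted Privacy Proofs

### C.1 Rényi Guarantees

*Proof of Theorem 2.* Let $B=B(Z,a)$. Lemma 8 gives $V(B)\le4s^2/a^2$. By Lemma 7, inequality (1) and Lemma 9,
$$\mathbb EB(sH,a)^n\le m_n\Big(\frac{a^2}{2s^2}\Big)^{n/2}\le\mathbb EB^n\qquad\text{for all even }n\ge2.\tag{13}$$
Let $\lambda=\alpha-1\in(0,\infty)$. Since $H$ is symmetric, (2) and (13) give
$$e^{\lambda D_\alpha(sH;a)}=\mathbb EF_\lambda(B(sH,a))\le\mathbb EF_\lambda(B)\le e^{\lambda D_\alpha(Z;a)}.$$
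The last step bounds the average over the two directions by their maximum. For $\alpha=1$, use the first identity in (2) in the same way. For $\alpha=\infty$, let $\alpha\to\infty$. $\square$

*Proof of Theorem 3.* Let $B=B(W,\Delta)$ and $\tau=\Delta/(\sqrt2\sigma)$. The first hypothesis gives $B\le\operatorname{artanh}B\le\tau$. The second, together with (2), gives $2\,\mathbb EB^2\le\tau^2$. By (4) and Lemma 8,
$$\frac{4R\sigma^2}{\Delta^2}\le V(B)\le\frac{4\operatorname{Var}W}{\Delta^2}+3.\qquad\square$$

### C.2 Guarantees for DP-SGD

*Proof of Theorem 4.* The reduction follows [19]. Let $P_\mu$ be the law of the noise vector shifted by $\mu$, and put $M_\mu=(1-q)P_0+qP_\mu$. Conditioning on the other sampled records and using joint convexity of $\int P^\alpha Q^{1-\alpha}$ gives
$$\epsilon_Z(\alpha)\le\sup_{\|\mu\|_p\le C}\max\{D_\alpha(M_\mu\|P_0),\,D_\alpha(P_0\|M_\mu)\}.$$
Equality holds, as one sees by making all other gradients zero.

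For the noise $sH$, the first divergence is the larger one. Indeed, the map $y\mapsto\mu-y$ exchanges $P_0$ and $P_\mu$. Conditioning on the pair $\{y,\mu-y\}$ reduces $P_0$ and $M_\mu$ to Bernoulli laws with parameters $u$ and $v$, where $u\le v\le1-u$. The difference between their two Rényi sums is
$$(v-u)\left[h\Big(\log\frac vu\Big)-h\Big(\log\frac{1-u}{1-v}\Big)\right],\qquad h(x)=\frac{\sinh((\alpha-\frac12)x)}{\sinh(x/2)}.$$
This is nonnegative, because $h$ is increasing on $(0,\infty)$ and $v(1-v)\ge u(1-u)$.

We may assume $\epsilon_Z(\alpha)<\infty$. For either noise,
$$e^{(\alpha-1)D_\alpha(M_\mu\|P_0)}=\sum_{j=0}^\alpha\binom\alpha j(1-q)^{\alpha-j}q^j\;\mathbb E_{P_0}\Big(\frac{dP_\mu}{dP_0}\Big)^j.$$
The expectations with $j\le1$ equal $1$. Average over all sign changes of the coordinates of $\mu$, which preserve the $\ell_p$ ball. For the competitor, the expectation with $j\ge2$ becomes
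$$\prod_{i:\,\mu_i\ne0}\mathbb EF_{j-1}\big(B(Z_i,|\mu_i|)\big).$$
Since $|\mu_i|\le C$, (13) shows that this is at least the corresponding product for $sH$. The expression for $sH$ does not depend on the signs. Taking the supremum over $\mu$ proves the theorem. $\square$

### C.3 Guarantees under Exact Accounting

We need a converse to the Chernoff bound that is uniform over the summands. Its proof uses the usual exponential change of measure [7].

**Lemma 10.** *Let $L$ be a finite sum of independent bounded variables with nonnegative means, each of which equals its maximum with probability at least $\pi_0>0$. Put*
$$\Lambda(\lambda)=\log\mathbb Ee^{\lambda L},\qquad\mathcal E(K)=\inf_{\lambda>0}\frac{\Lambda(\lambda)+K}\lambda,\qquad C_0=2+\log\frac1{\pi_0}.$$
*For $K\ge4C_0$,*
$$\Pr\Big[L\ge\big(1-2\sqrt{C_0/K}\big)\mathcal E(K)\Big]\ge\tfrac34\,e^{-K-2\sqrt{C_0K}}.$$

*Proof.* We have $\Lambda\ge0$ and $0\le\mathcal E(K)\le\max L$. The continuous function $\lambda\Lambda'(\lambda)-\Lambda(\lambda)$ increases from $0$ to $-\log\Pr[L=\max L]$. If it never equals $K$, then $\Pr[L=\max L]\ge e^{-K}$ and the claim follows.

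Otherwise, choose $\lambda$ where it equals $K$. Then $\Lambda'(\lambda)\ge\mathcal E(K)$ and $\lambda\Lambda'(\lambda)\ge K$. Tilt each summand $L_i$ by the density $r_i=e^{\lambda L_i}/\mathbb Ee^{\lambda L_i}$, which is at most $1/\pi_0$.

The elementary inequality $y^2\le(2+y_+)(y-1+e^{-y})$ gives $r_i\log^2r_i\le C_0(r_i\log r_i-r_i+1)$. The tilted variance of $\lambda L$ is therefore at most
$$\sum_i\mathbb E[r_i\log^2r_i]\le C_0\sum_i\mathbb E[r_i\log r_i]=C_0K.$$
By Chebyshev's inequality, the event $|\lambda L-\lambda\Lambda'(\lambda)|\le2\sqrt{C_0K}$ has tilted probability at least $\frac34$. On this event $L\ge(1-2\sqrt{C_0/K})\Lambda'(\lambda)$, and the density of the original measure relative to the tilted one is at least $e^{-K-2\sqrt{C_0K}}$. $\square$

*Proof of Theorem 5.* Choose $\xi\in(0,1)$ so small that $\tau=(1+\xi)/(1-\xi)^2$ satisfies $(1+\xi)\tau\le1+\eta$. Put $u_0=\xi^2/6$. Fix neighbors $D,D'$, let $a_i=|f_i(D)-f_i(D')|$, and discard the coordinates with $a_i=0$. With $B_i=B(Z_i,a_i)$, the product of the pairs $\mathrm{RR}(B_i)$ satisfies the $(\epsilon,\delta)$ inequality.

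*Step 1: merge the largest biases.* Write $B_i=t(U)$, with $I$ and $x$ as in Appendix A.2. Let $\hat B_i$ equal the conditional mean $I(u_0)/u_0$ when $U\le u_0$, and equal $B_i$ otherwise. Then $\mathrm{RR}(\hat B_i)$ is a post-processing of $\mathrm{RR}(B_i)$. The function $\hat x$ associated with $\hat B_i$ satisfies
$$\hat x(u)\le x(u)+\frac{1_{u<u_0}}{I(1)}\log\frac{u_0}u.$$
Also $x(u)\ge(1-u)/I(1)$, so $1/I(1)\le\sqrt{3V(B_i)}$. The triangle inequality in $L^2$ gives
$$V(\hat B_i)\le(1+\sqrt{6u_0})^2\,V(B_i)=(1+\xi)^2\,V(B_i).$$
Let $B_i^*=B((1+\eta)s_iH,a_i)$. As in (13), Lemmas 7–9 now give
$$\mathbb E(B_i^*)^n\le\mathbb E(\hat B_i/\tau)^n\qquad\text{for all even }n\ge2.\tag{14}$$

*Step 2: the Chernoff bound is nearly tight.* Take $\delta_0<u_0$. Since $\Pr[B_i=1]\le\delta$, we have $\max\hat B_i<1$. The PRV of $\mathrm{RR}(\hat B_i)$ is therefore bounded, and it equals its maximum with probability at least $u_0/2$. Let $L$ be the sum of these PRVs, and let $K=\log(1/\delta)$.

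Apply Lemma 10 at $(1-\xi)K$, and note that $\mathcal E((1-\xi)K)\ge(1-\xi)\mathcal E(K)$. For $\delta$ below a threshold depending only on $\xi$, we obtain
$$\Pr\big[L\ge(1-\xi)^2\mathcal E(K)\big]\ge\delta^{1-\xi/2}.$$
On the other hand, privacy gives
$$\delta\ge\mathbb E(1-e^{\epsilon-L})_+\ge(1-e^{-\xi\epsilon})\Pr[L\ge(1+\xi)\epsilon].$$
If also $\delta_0^{\xi/2}<1-e^{-\xi\epsilon}$, these two bounds force $\mathcal E(K)<\tau\epsilon$. So some $\lambda>0$ satisfies $\Lambda(\lambda)-\lambda\tau\epsilon<\log\delta$.

*Step 3: transfer to $H$.* Since $\tau\operatorname{artanh}(t/\tau)\le\operatorname{artanh}t$, we have $F_{\tau\lambda}(t/\tau)\le F_\lambda(t)$. Let $L^*$ be the PRV of the fixed-shape mechanism. By (2) and (14),
$$\mathbb Ee^{\tau\lambda L^*}\le\prod_i\mathbb EF_{\tau\lambda}(\hat B_i/\tau)\le e^{\Lambda(\lambda)}.$$
Markov's inequality gives $\Pr[L^*>\epsilon]\le\delta$. This holds for every pair of neighbors, which proves $(\epsilon,\delta)$-DP. $\square$

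*Proof of Theorem 6.* For a large integer $k$, put $a=\epsilon/(\sqrt2k)\le\Delta_1$. Let $B=B(W,a)$, and let $L$ be the PRV of $\mathrm{RR}(B)$. We use the query that sums records from $\{-a,a\}^d$. If i.i.d. noise $W$ makes it $(\epsilon,\delta)$-DP, then averaging over sign patterns shows that $\mathrm{RR}(B)^{\otimes d}$ satisfies the $(\epsilon,\delta)$ inequality.

First take $d=k$. Unit-variance Laplace noise gives $(\epsilon,0)$-DP. Letting $\delta\to0$ in the hypothesis shows that $W$ does too. Hence $|L|\le\sqrt2a$ and $B\le a/\sqrt2$.

Next choose $\mu_0$ so that the pair $(N(\mu_0,1),N(0,1))$ has exactly $\delta_1$ at $\epsilon$, and take $d=\lfloor\mu_0^2/a^2\rfloor$. Standard Gaussian noise gives $(\epsilon,\delta_1)$-DP, so $W$ does too.

Let $j\in[0,2]$ be any subsequential limit of $4\,\mathbb EB^2/a^2$ as $k\to\infty$. Along that subsequence,
$$d\,\mathbb EL\to j\mu_0^2/2,\qquad d\operatorname{Var}L\to j\mu_0^2.$$
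Since $|L|\le\sqrt2a\to0$, the Lindeberg theorem shows that the total PRV converges to $N(j\mu_0^2/2,\,j\mu_0^2)$. This is the PRV of a Gaussian shift by $\mu_0\sqrt j$.

The function $y\mapsto(1-e^{\epsilon-y})_+$ is bounded and continuous, and the Gaussian $\delta$ is strictly increasing in the shift. Hence $j\le1$, and so $\mathbb EB^2\le(1+o(1))a^2/4$. Applying (4) with $\tau=(1+o(1))a/\sqrt2$, and then Lemma 8, gives
$$(1-o(1))R\le\operatorname{Var}W+\tfrac34a^2.$$
Letting $k\to\infty$ completes the proof. $\square$
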